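\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{property}{Property}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\un}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{center}
\textbf{\LARGE Unitarily Invariant Norm Inequalities among Differences of Symmetric Divergence Measures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Taneja obtained a chain of ten inequalities among eleven differences of symmetric divergence measures. We replace the two distributions by positive definite matrices acting on the left and right of an arbitrary matrix, and the sum by an arbitrary unitarily invariant norm. Nine of the ten inequalities remain true with the same constants. The remaining one fails for the operator norm. It holds with the extra factor $65/33$, and it can also be replaced by a norm inequality that is sharper than the original for distributions. Of the 55 comparisons contained in the chain, exactly 48 hold for all these norms in all dimensions. For the eight links that can be reversed, we find the best reverse constants valid for all these norms and dimensions.
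\end{abstract}

\section{Introduction}

For $n\ge2$, write
\[
\Gamma_n=\Big\{P=(p_1,\dots,p_n): p_i>0,\ \sum_i p_i=1\Big\}.
\]
We work with seven symmetric measures of the divergence between $P,Q\in\Gamma_n$.

\begin{itemize}
\item \textbf{Triangular discrimination:} $\Delta(P\|Q)=\sum_i\frac{(p_i-q_i)^2}{p_i+q_i}$.
\item \textbf{Jensen--Shannon divergence:} $I(P\|Q)=\frac12\sum_i\big(p_i\ln\frac{2p_i}{p_i+q_i}+q_i\ln\frac{2q_i}{p_i+q_i}\big)$.
\item \textbf{Hellinger discrimination:} $h(P\|Q)=\frac12\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$.
\item \textbf{$d$-divergence:} $d(P\|Q)=1-\sum_i\frac{\sqrt{p_i}+\sqrt{q_i}}2\sqrt{\frac{p_i+q_i}2}$.
\item \textbf{J-divergence:} $J(P\|Q)=\sum_i(p_i-q_i)\ln\frac{p_i}{q_i}$.
\item \textbf{Arithmetic-geometric mean divergence:} $T(P\|Q)=\sum_i\frac{p_i+q_i}2\ln\frac{p_i+q_i}{2\sqrt{p_iq_i}}$.
\item \textbf{Symmetric chi-square divergence:} $\Psi(P\|Q)=\sum_i\frac{(p_i-q_i)^2(p_i+q_i)}{p_iq_i}$.
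\end{itemize}
They are ordered as follows \cite{tan}:
\begin{equation}\label{seven}
\tfrac14\Delta\le I\le h\le4d\le\tfrac18J\le T\le\tfrac1{16}\Psi.
\end{equation}
Differences of members of \eqref{seven} are written $D_{h\Delta}=h-\frac14\Delta$, $D_{\Psi d}=\frac1{16}\Psi-4d$, and so on. Put
\begin{align*}
E_1&=D_{h\Delta},&E_2&=\tfrac45D_{d\Delta},&E_3&=4D_{dh},&E_4&=\tfrac{12}7D_{dI},\\
E_5&=3D_{hI},&E_6&=D_{Th},&E_7&=\tfrac43D_{Td},&E_8&=\tfrac14D_{\Psi\Delta},\\
E_9&=\tfrac13D_{\Psi h},&E_{10}&=\tfrac4{11}D_{\Psi d},&E_{11}&=\tfrac12D_{\Psi T}.
\end{align*}
The main result of Taneja \cite[Theorem 4.1]{tan} is
\begin{equation}\label{chain}
E_1(P\|Q)\le E_2(P\|Q)\le\dots\le E_{11}(P\|Q).
\end{equation}
He later treated the differences of eleven measures, together with some reverse inequalities \cite{nested}. Harremo\"es and Vajda \cite{hv} and Guntuboyina, Saha and Schiebinger \cite{gss} reduced the search for sharp inequalities among $f$-divergences to finite-dimensional problems. These results concern pairs of probability distributions.

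For means there is a stronger kind of comparison, by unitarily invariant norms of matrices. Hiai and Kosaki \cite{hk} showed that it is equivalent to positive definiteness of the quotient of the two means; see also \cite{bp,kos,hkpr}. The Hilbert--Schmidt case follows from the scalar inequality, and is treated for differences of means in \cite{lw}, for example. For other norms the scalar inequality is not sufficient.

Theorem \ref{main} determines exactly which comparisons in \eqref{chain} hold in this stronger sense, and gives the best reverse constants for the links of the chain. It contains \eqref{chain} as a consequence, and its proof does not use \eqref{chain}. We know of no earlier treatment of this chain for general unitarily invariant norms.

Recall that a continuous function $\varphi$ on $\mathbb R$ is \emph{positive definite} if all matrices $[\varphi(x_i-x_j)]$ are positive semidefinite. By Bochner's theorem this means that $\varphi(t)=\int e^{it\xi}d\mu(\xi)$ for a finite positive measure $\mu$. Products and positive mixtures preserve the property. We need two further classical facts.

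\begin{lemma}[{\cite[3.983]{gr}}]\label{ft}
For $a\ge0$ and $\xi>0$,
\[
\int_{\mathbb R}\frac{e^{it\xi}\,dt}{\cosh t+a}=\frac{2\pi\xi}{\sinh\pi\xi}\,\kappa_\xi(a),\qquad
\kappa_\xi(a)=\begin{cases}\dfrac{\sinh\theta\xi}{\xi\sin\theta},&a=\cos\theta,\ 0<\theta\le\frac\pi2,\\[2ex]
\dfrac{\sin b\xi}{\xi\sinh b},&a=\cosh b,\ b>0,\end{cases}
\]
with $\kappa_\xi(1)=1$.
\end{lemma}

Thus, for $a\ge0$, the function $1/(\cosh t+a)$ is positive definite exactly when $a\le1$, as shown by Bhatia and Parthasarathy \cite{bp}.

\begin{lemma}[{\cite[Section 7.1]{luk}}]\label{analytic}
Let $\varphi$ be even and positive definite, with measure $\mu$. Suppose that $\varphi$ is analytic at $0$ and continues analytically along the segment $\{i\theta:|\theta|<\pi/2\}$. Then $\varphi(i\theta)=\int\cosh(\theta\xi)\,d\mu(\xi)$ for $|\theta|<\pi/2$. In particular, $\varphi(i\theta)$ is convex in $\theta$ and is at least $\varphi(0)$.
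\end{lemma}

\section{Matrix Versions of the Symmetric Divergence Measures}

For $p,q>0$ set
\[
t=\frac12\ln\frac pq,\qquad c=c(p,q)=\cosh t=\frac{p+q}{2\sqrt{pq}},\qquad r=\sqrt{\frac{1+1/c}2}.
\]
Each measure above has the form $G(P\|Q)=\sum_i\frac{p_i+q_i}2\,g(c(p_i,q_i))$. We call $g$ the \emph{profile} of $G$. The members of \eqref{seven}, including their numerical factors, have the profiles
\begin{gather*}
f_\Delta=\frac{1-c^{-2}}2,\qquad f_I=t\tanh t-\ln c,\qquad f_h=1-\frac1c,\qquad f_d=4(1-r),\\
f_J=\frac{t\tanh t}2=\frac{f_I+f_T}2,\qquad f_T=\ln c,\qquad f_\Psi=\frac{c^2-1}2.
\end{gather*}
We write $e_k$ for the profile of $E_k$. We also use the measure
\[
\Lambda(P\|Q)=\sum_i\frac{p_i+q_i}4\ln^2\frac{p_i+q_i}{2\sqrt{p_iq_i}},
\]
whose profile is $\frac12\ln^2c$.

Let $A=\sum_ip_iu_iu_i^*$ and $B=\sum_jq_jv_jv_j^*$ be spectral decompositions of positive definite $n\times n$ matrices. For a complex $n\times n$ matrix $X$ define, as is done for means in \cite{hk},
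\[
G(A,B)X=\sum_{i,j}\frac{p_i+q_j}2\,g(c(p_i,q_j))\;u_iu_i^*\,X\,v_jv_j^*.
\]
For instance, $h(A,B)X=\frac12(AX+XB)-A^{1/2}XB^{1/2}$. We write $G_1\preceq G_2$ if
\[
\un{G_1(A,B)X}\le\un{G_2(A,B)X}
\]
for every $n$, all such $A,B,X$, and every unitarily invariant norm. For nonnegative profiles this implies $G_1(P\|Q)\le G_2(P\|Q)$: take $A=\diag P$, $B=\diag Q$, the identity matrix $X=\mathbf1$, and the trace norm.

Call a continuous profile \emph{normalized} if it is positive for $c>1$ and is asymptotic to $\frac12(c-1)^2$ as $c\to1$.

\begin{property}
The profiles of $E_1,\dots,E_{11}$, $\Lambda$, $\frac32D_{TJ}$, $3D_{Jh}$ and $12D_{Jd}$ are normalized.
\end{property}

\begin{proof}
This is clear for $\Lambda$. As functions of $u=\tanh t$, the seven profiles are even and vanish at $0$. Their second derivatives in $u$, in the order of \eqref{seven}, are
\[
1,\quad c^2,\quad c^3,\quad\sqrt{c^3(4c^3-3c+1)/2},\quad c^4,\quad2c^4-c^2,\quad4c^6-3c^4.
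\]
This list is strictly increasing for $c>1$. For the two comparisons involving the fourth entry, this amounts to $(c-1)(2c^2+2c-1)>0$ and $2c(c^2-1)^2+c-1>0$. The entries are $1+\alpha u^2+O(u^4)$ with $\alpha=0,1,\frac32,\frac{15}8,2,3,6$. Hence each of the stated multiples of a difference has profile asymptotic to $u^4/8\sim\frac12(c-1)^2$.
\end{proof}

\section{Quotients of Differences and their Positive Definiteness}

In this section $G_1,G_2,G_3$ have normalized profiles $g_1,g_2,g_3$. A quotient of two of these is an even continuous function of $t$, equal to $1$ at $t=0$. Positive definiteness always refers to the variable $t$.

We write $G_1\lhd G_2$ if $\gamma=\lim_{c\to\infty}g_2/g_1$ exists and is finite, and $\gamma-g_2/g_1$ is positive definite.

Part (i) of the next lemma is the criterion of Hiai and Kosaki \cite[Theorem 1.1]{hk}. We repeat the argument because our profiles vanish at $p=q$. The test matrix in part (ii) comes from Bhatia, Choi and Davis \cite{bcd}.

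\begin{lemma}\label{norm}
(i) $G_1\preceq G_2$ if and only if $g_1/g_2$ is positive definite. If it is not, the inequality fails for the operator norm. Also, $G_1\preceq CG_2$ is impossible for $0<C<1$.

(ii) If $G_1\lhd G_2$, then $G_1\preceq G_2\preceq(2\gamma-1)G_1$. The constant $2\gamma-1$ is the least one valid for the operator norm in all dimensions.
\end{lemma}

\begin{proof}
(i) If $\varphi=g_1/g_2$ equals $\int e^{it\xi}d\mu(\xi)$ for a finite signed measure $\mu$, then
\[
G_1(A,B)X=\int A^{i\xi/2}\,\big(G_2(A,B)X\big)\,B^{-i\xi/2}\,d\mu(\xi).
\]
Hence $G_1\preceq\|\mu\|G_2$, where $\|\mu\|$ is the total variation. If $\mu\ge0$, then $\|\mu\|=\varphi(0)=1$.

Conversely, suppose that $\|G_1(A,B)X\|\le C\|G_2(A,B)X\|$ always holds in the operator norm. Take $A=\diag(e^{2x_i+2\varepsilon})$ and $B=\diag(e^{2x_j})$. For small $\varepsilon>0$ their spectra are disjoint, so $X\mapsto G_2(A,B)X$ is onto. Letting $\varepsilon\to0$, we get
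\begin{equation}\label{schur}
\big\|[\varphi(x_i-x_j)y_{ij}]\big\|\le C\|Y\|\qquad\text{for all }Y=[y_{ij}].
\end{equation}
The choice $Y=\mathbf1$ gives $C\ge1$. If $C=1$, the map in \eqref{schur} is a unital contraction, and such a map is positive \cite[Proposition 2.11]{pau}. Applying it to the matrix of ones shows that $\varphi$ is positive definite.

(ii) The measure of $\gamma-g_2/g_1$ has mass $\gamma-1$. Therefore the series
\[
\frac{g_1}{g_2}=\sum_{k\ge0}\gamma^{-k-1}\Big(\gamma-\frac{g_2}{g_1}\Big)^k
\]
converges uniformly and is positive definite. Also, $g_2/g_1$ has a measure of total variation at most $2\gamma-1$. This gives both inequalities.

For sharpness, use \eqref{schur} with $\varphi=g_2/g_1$, and let the distances between the $x_i$ tend to infinity. Then
\[
\|\gamma Y-(\gamma-1)\diag(y_{11},\dots,y_{nn})\|\le C\|Y\|.
\]
Take the unitary matrix $Y=2ww^*-\mathbf1$, where $w=n^{-1/2}(1,\dots,1)^{\top}$. Applying the matrix on the left to $w$ gives $C\ge\gamma+(\gamma-1)(1-2/n)$. Let $n\to\infty$.
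\end{proof}

\begin{lemma}\label{three}
Let $G_2=\alpha G_1+(1-\alpha)G_3$ with $0<\alpha<1$. If $G_1\preceq G_2$ and $g_1/g_2$ has a limit $\sigma$ at infinity, then $G_2\lhd G_3$.
\end{lemma}

\begin{proof}
Averaging $g_1/g_2$ over long intervals shows that its measure has mass $\sigma$ at $0$. So $g_1/g_2-\sigma$ is positive definite. With $\gamma=(1-\alpha\sigma)/(1-\alpha)$ we have
\[
\gamma-\frac{g_3}{g_2}=\frac\alpha{1-\alpha}\Big(\frac{g_1}{g_2}-\sigma\Big).\qedhere
\]
\end{proof}

In every application, the existence of $\sigma$ is evident from the formulas for the profiles.

To establish positive definiteness we continue the profiles to $\Omega=\mathbb C\setminus(-\infty,0]$ in the variable $c$. Call a function $R$ \emph{regular} if it is holomorphic in $\Omega$, is real on $(0,\infty)$, tends to $0$ as $|c|\to\infty$, is $O(|c|^{-1/2})$ as $c\to0$, and extends continuously to $(-\infty,0)$ from above. Cauchy's formula on a keyhole contour gives the usual Stieltjes representation
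\begin{equation}\label{stieltjes}
R(c)=\int_0^\infty\frac{m(a)}{c+a}\,da,\qquad m(a)=-\frac1\pi\im R(-a+i0).
\end{equation}
We call $m$ the \emph{density} of $R$.

\begin{lemma}\label{crit}
If $R$ is regular and its density is nonnegative on $(0,\infty)$ and nonincreasing on $(1,\infty)$, then $R(\cosh t)$ is positive definite.
\end{lemma}

\begin{proof}
The part of \eqref{stieltjes} over $(0,1)$ is positive definite by Lemma \ref{ft}. Convergence of the integral forces $m(\infty)=0$. So on $(1,\infty)$ the density is a positive mixture of indicators of intervals $(1,\cosh b)$. By Lemma \ref{ft}, the function $\int_1^{\cosh b}(\cosh t+a)^{-1}da$ has Fourier transform
\[
\frac{2\pi(1-\cos b\xi)}{\xi\sinh\pi\xi}\ge0.\qedhere
\]
\end{proof}

All seven profiles are holomorphic in $\Omega$, with the principal branches of $r$ and $\ln c$. For $f_I$ and $f_J$, note that $t\sinh t$ is even, and so defines a holomorphic function of $c$ outside $(-\infty,-1]$. As $|c|\to\infty$, the functions $f_\Delta,f_I,f_h,f_d$ tend to $\frac12$, $\ln2$, $1$, $4-2\sqrt2$ respectively.

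At $c=-a+i0$ we have
\[
f_h=1+\frac1a,\qquad f_T=\ln a+i\pi,\qquad f_\Psi=\frac{a^2-1}2.
\]
If $0<a<1$, then $t=i\vartheta$ with $\vartheta=\arccos(-a)\in(\frac\pi2,\pi)$, and
\begin{equation}\label{small}
r=-\frac{i\eta}4,\qquad f_d=4+i\eta,\qquad f_I=v-\ln a-i\pi,
\end{equation}
where $\eta=\sqrt{8(1/a-1)}$ and $v=\vartheta\sqrt{a^{-2}-1}$. If $a=\cosh b>1$, then $t=b+i\pi$, and
\begin{equation}\label{large}
r=\sqrt{\frac{1-1/a}2},\qquad f_I=b\tanh b-\ln a-i\pi(1-\tanh b).
\end{equation}

\section{Norm Inequalities among Differences of Divergence Measures}

Let
\[
\mathcal N=\{(2,8),(3,8),(4,8),(5,8),(6,8),(7,8),(7,9)\}.
\]
Denote by $l_k$ the limit of $e_k$ as $c\to\infty$ for $k\le5$, so that
\[
l_1=\tfrac12,\quad l_2=\tfrac25(7-4\sqrt2),\quad l_3=12-8\sqrt2,\quad l_4=\tfrac{12}7(4-2\sqrt2-\ln2),\quad l_5=3-3\ln2.
\]

\begin{theorem}\label{main}
(i) For $1\le j<k\le11$, we have $E_j\preceq E_k$ if and only if $(j,k)\notin\mathcal N$. Thus
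\begin{gather*}
E_1\preceq E_2\preceq E_3\preceq E_4\preceq E_5\preceq E_6\preceq E_7\preceq E_{10},\\
E_1\preceq E_8\preceq E_9\preceq E_{10}\preceq E_{11},\qquad E_6\preceq E_9,
\end{gather*}
and none of these holds with a factor smaller than $1$ on the right.

(ii) For $(j,k)\in\mathcal N$, the inequality fails for the operator norm in some dimension, but $E_j\preceq\frac{65}{33}E_k$.

(iii) $E_7\preceq\Lambda$, and $\Lambda(P\|Q)<E_8(P\|Q)$ for all distinct $P,Q\in\Gamma_n$.

(iv) For $1\le k\le10$, $k\ne5,7$, the least positive constant $C_k$ such that $E_{k+1}\preceq C_kE_k$ is given by
\[
C_k=\frac{2l_{k+1}}{l_k}-1\quad(k\le4),\qquad C_6=C_8=\frac53,\qquad C_9=\frac{13}{11},\qquad C_{10}=\frac74.
\]
For $k=5,7$ no such constant exists.
\end{theorem}

We divide the proof into eight propositions. In each quotient below, numerator and denominator have a double zero at $c=1$, so that point is a removable singularity.

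\begin{proposition}\label{p1}
$E_1\lhd E_2\lhd E_3$.
\end{proposition}

\begin{proof}
Since $f_h-f_\Delta=2(1-r^2)^2$ and $f_d-f_h=2(1-r)^2$, we have
\[
\frac{e_2}{e_1}=\frac45\Big(1+\frac1{(1+r)^2}\Big).
\]
The function $R=(1+2^{-1/2})^{-2}-(1+r)^{-2}$ is regular, because $\re r\ge0$. Its density vanishes for $a>1$. For $a<1$ it equals $\pi^{-1}\im(1-i\eta/4)^{-2}>0$. Lemma \ref{crit} gives $E_1\lhd E_2$. Now apply Lemma \ref{three} to $E_2=\frac45E_1+\frac15E_3$.
\end{proof}

\begin{proposition}\label{p2}
$E_3\lhd E_4\lhd E_5$.
\end{proposition}

\begin{proof}
We have $e_4/e_3=\frac37(1+N/M)$, where $N=f_h-f_I$ and $M=f_d-f_h=2(1-r)^2$. The only zero of $M$ is $c=1$, and $N/M$ is bounded near $c=0$. Hence $R=(N/M)(\infty)-N/M$ is regular, with density $m=\pi^{-1}\im(N/M)$.

For $a>1$ write $r=\sin y$, where $y\in(0,\pi/4)$ increases with $a$. Then $\tanh b=\sin2y$, and \eqref{large} gives
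\[
m=\frac{1-\sin2y}{2(1-\sin y)^2}=\frac12\Big(1-\frac{1-\cos y}{1-\sin y}\Big)^2.
\]
The last bracket is positive and decreasing, and therefore so is $m$.

For $a<1$, use \eqref{small} and $1/a=1+\eta^2/8$ to get
\[
\frac{\im(N\overline M)}\eta=\frac{2\pi}\eta-\frac{\pi\eta}8-2-\frac{\eta^2}8-\ln a+v.
\]
From $\vartheta>\pi/2$ and the Cauchy--Schwarz inequality,
\[
v\ge\frac{\pi\eta}{16}\sqrt{\eta^2+16}\ge\frac{\pi\eta}{16}\cdot\frac{4\eta+12}5\ge\frac{5\eta^2}{32}+\frac{\pi\eta}8.
\]
The arithmetic-geometric mean inequality now yields
\[
\frac{\im(N\overline M)}\eta\ge\frac{\eta^2}{32}+\frac\pi\eta+\frac\pi\eta-2\ge3\Big(\frac{\pi^2}{32}\Big)^{1/3}-2>0.
\]
So $E_3\lhd E_4$ by Lemma \ref{crit}. Now apply Lemma \ref{three} to $E_4=\frac37E_3+\frac47E_5$.
\end{proof}

\begin{proposition}\label{p3}
$E_5\preceq E_6\lhd E_7$.
\end{proposition}

\begin{proof}
Let $R=(f_h-f_I)/M$, where $M=f_T-f_h$. By Taylor's formula,
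\[
cM=c\ln c-c+1=(c-1)^2\int_0^1\frac{(1-s)\,ds}{1+s(c-1)}.
\]
The integral is positive for $c>0$ and nonreal for nonreal $c$. Also $\im M=\pi$ on the upper side of the cut, and $R$ is bounded near $0$. So $R$ is regular.

For $a<1$ its density satisfies
\[
a|M|^2m=2(1+a)-av=\sin\vartheta\,\Big(2\tan\frac\vartheta2-\vartheta\Big)>0.
\]
For $a=\cosh b>1$ put $\sigma=1/a$ and $\tau=\tanh b$. Since $b-\ln a=\ln(1+\tau)$,
\[
m=\frac x{y^2+\pi^2},\qquad x=(2-\tau)(1+\sigma)-\tau\ln(1+\tau),\qquad y=1+\sigma+\ln\sigma.
\]
Here $0<x\le(2-\tau)(1+\sigma)$ and $y\le2\sigma$. Differentiate in $b$, using $\tau'=\sigma^2$, $\sigma'=-\sigma\tau$ and $\tau(2-\tau)\le1$:
\begin{gather*}
-\frac{x'}x\ge\frac{\sigma^2}{2-\tau}+\frac{\sigma\tau}{1+\sigma}\ge\sigma\tau\Big(\sigma+\frac1{1+\sigma}\Big)\ge\sigma\tau,\\
-\frac{(y^2+\pi^2)'}{y^2+\pi^2}=\frac{2y\tau(1+\sigma)}{y^2+\pi^2}\le\frac8{\pi^2}\,\sigma\tau.
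\end{gather*}
Hence $m$ is positive and decreasing on $(1,\infty)$, and $E_5\preceq E_6$ by Lemmas \ref{crit} and \ref{norm}. With Proposition \ref{p2} this gives $E_3\preceq E_6$. Now apply Lemma \ref{three} to $E_6=\frac14E_3+\frac34E_7$.
\end{proof}

\begin{proposition}\label{p4}
$E_7\preceq\Lambda$.
\end{proposition}

\begin{proof}
The function $R=(f_T-f_d)/\ln^2c$ is regular. For $a=e^{-x}<1$ its density satisfies
\[
\pi(x^2+\pi^2)^2m=\pi(x^2+8x+\pi^2)-\eta(\pi^2-x^2).
\]
The first term on the right is at least $2\pi^2\sqrt{8x}$. Since $\eta=\sqrt{8(e^x-1)}\le\sqrt{8x}\,e^{x/2}$,
\[
\eta(\pi^2-x^2)\le\pi^2\sqrt{8x}\,e^{x/2-x^2/\pi^2}\le\pi^2\sqrt{8x}\,e^{\pi^2/16}<2\pi^2\sqrt{8x}.
\]
Thus $m>0$ on $(0,1)$.

For $a=e^x>1$ write $\delta(x)=4(1-r)$, with $r$ as in \eqref{large}. Then
\[
m=\frac{x^2+\pi^2-2x\delta}{(x^2+\pi^2)^2}.
\]
From $1-e^{-x}\ge xe^{-x/2}$ we obtain $x|\delta'|=xe^{-x}/r\le\sqrt{2x}\,e^{-3x/4}<\frac34$. Therefore
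\[
-\frac{(x^2+\pi^2)^2}2\,\frac{dm}{dx}=x+\delta+x\delta'-\frac{4x^2\delta}{x^2+\pi^2}\ge x-\frac34+\delta\Big(1-\frac{2x}\pi\Big).
\]
If $x\le\pi/2$, the right side is positive because $\delta>1$. If $x>\pi/2$, then $a>4$, so $\delta<4-\sqrt6<\pi/2$, and the right side is at least $\frac\pi2-\frac34$. Thus $m$ decreases to $0$ on $(1,\infty)$, and Lemma \ref{crit} applies.
\end{proof}

\begin{proposition}\label{p5}
$E_1\preceq E_8\lhd E_9$.
\end{proposition}

\begin{proof}
We have $e_8=(c^2-1)^2/(8c^2)$, so $e_1/e_8=4/(c+1)^2$. This is positive definite by Lemma \ref{ft}. Now apply Lemma \ref{three} to $E_8=\frac14E_1+\frac34E_9$.
\end{proof}

The next two quotients have a pole on the cut, so Lemma \ref{crit} does not apply. We estimate their Fourier transforms directly. Residue computations of related transforms, containing a factor $1/(\cosh t+a)$ with $a>1$, appear in \cite{kos,hkpr}.

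\begin{proposition}\label{p6}
$E_6\preceq E_9$ and $E_7\preceq E_{10}$.
\end{proposition}

\begin{proof}
Let $f$ be $f_h$ or $f_d$, and put
\[
M=f_\Psi-f,\qquad R=\frac{f_T-f}M=1+\frac{f_T-f_\Psi}M.
\]
As a function of $t$, $R$ is continuous, even and integrable. It suffices to prove that $\widehat R(\xi)=\int_{\mathbb R}R\,e^{it\xi}dt\ge0$ for all $\xi>0$.

\smallskip\noindent\emph{Step 1: the pole and the boundary values.} In the two cases,
\[
M=\frac{(c-1)^2(c+2)}{2c}\qquad\text{and}\qquad M=2c^2(1-r)^2(8r^3+7r^2-2r-2).
\]
The cubic in $r$ takes the values $-1,\frac2{27},-2$ at $r=-1,-\frac23,0$. It therefore has two negative roots and one positive root. Since $\re r\ge0$, in either case $M$ has at most one zero other than $c=1$.

For $a>1$, the value $M(-a)$ is real and
\[
\frac d{da}M(-a)\ge a+a^{-2}.
\]
It vanishes at $a_0=2$ if $f=f_h$. If $f=f_d$, then $M(-2)=-\frac12$ and $M(-2.2)=4\sqrt{3/11}-2.08>0$, so it vanishes at some $a_0\in(2,2.2)$. Put
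\[
a_0=\cosh b_0,\qquad z(a)=\frac{a^2-1}2-\ln a\ge0,\qquad z_0=z(a_0),\qquad M_0=\frac d{db}M(-\cosh b)\Big|_{b=b_0}.
\]
In both cases,
\begin{equation}\label{numbers}
0<b_0<\tfrac32,\qquad 0<z_0<1.2,\qquad M_0\ge\tfrac94\sqrt3.
\end{equation}

For $0<a<1$ we have $M(-a\pm i0)=-(U\pm iV)$, where
\[
(U,V)=\Big(1+\frac1a+\frac{1-a^2}2,\ 0\Big)\ \text{ if }f=f_h,\qquad
(U,V)=\Big(\frac{9-a^2}2,\ \eta\Big)\ \text{ if }f=f_d.
\]
In the first case $aU\le4$. In the second, $aU\le4a+(1-a)$ and $aV^2/U\le2(1-a)$. So in both cases
\begin{equation}\label{UV}
\frac U{U^2+V^2}\ge\frac a4.
\end{equation}

\smallskip\noindent\emph{Step 2: the range $b_0\xi\le3\pi/4$.} The function $(c+a_0)R$ is regular. Its density is
\[
m(a)=(a_0-a)\frac{\pi U+zV}{\pi(U^2+V^2)}\quad(a<1),\qquad m(a)=\frac{a-a_0}{M(-a)}\quad(a>1),
\]
which is positive. By \eqref{stieltjes}, Fubini's theorem, partial fractions and Lemma \ref{ft},
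\[
\widehat R(\xi)=\frac{2\pi\xi}{\sinh\pi\xi}\int_0^\infty m(a)\,\frac{\kappa_\xi(a)-\kappa_\xi(a_0)}{a_0-a}\,da.
\]
Now $\kappa_\xi(a)\ge1$ for $a\le1$, and $\kappa_\xi(\cosh b)=\frac{\sin b\xi}{b\xi}\cdot\frac b{\sinh b}$. The second factor is positive and decreasing. The function $(\sin x)/x$ decreases on $(0,\pi]$, exceeds $1/(2\pi)$ on $(0,3\pi/4]$, and is at most $1/(2\pi)$ on $[\pi,\infty)$. Hence $\kappa_\xi(a)\ge\kappa_\xi(a_0)$ for $a<a_0$, and $\kappa_\xi(a)\le\kappa_\xi(a_0)$ for $a>a_0$. The integrand is therefore nonnegative.

\smallskip\noindent\emph{Step 3: a contour formula.} For $\re t>0$ we have $\cosh t\notin[-1,1]$. So $r$ is holomorphic in this half-plane, and $f_T$ continues to it as $t+\ln\frac{1+e^{-2t}}2$. Consider the half-strip
\[
\re t>0,\qquad0<\im t<3\pi/2.
\]
By Step 1, the only singularity of $R$ there is a simple pole at $b_0+i\pi$, with residue $(-z_0+i\pi)/M_0$. The function $R$ decays exponentially as $\re t\to\infty$. It extends continuously to the boundary, with value $1$ at $i\pi/2$ and $3i\pi/2$, and it is real between $0$ and $i\pi/2$.

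At $t=i(\pi\mp\theta)$, with $0<\theta<\pi/2$ and $a=\cos\theta$, we have $c=-a\pm i0$, while $f_T=\ln a+i\pi$ for both signs. Hence
\[
-\im R=\frac{\pi U\pm zV}{U^2+V^2}.
\]
Integrate $R\,e^{it\xi}$ around the half-strip and take real parts. This gives
\[
\frac{e^{\pi\xi}}{4\pi}\widehat R(\xi)=S_1+S_2+S_3,
\]
where
\begin{gather*}
S_1=\int_0^{\pi/2}\frac{U\cosh\theta\xi+\pi^{-1}zV\sinh\theta\xi}{U^2+V^2}\,d\theta,\qquad
S_2=\frac{z_0\sin b_0\xi-\pi\cos b_0\xi}{M_0},\\
S_3=\frac{e^{-\pi\xi/2}}{2\pi}\re\int_0^\infty R\big|_{t=b+3\pi i/2}\;e^{ib\xi}\,db.
\end{gather*}
By \eqref{UV},
\[
S_1\ge H(\xi):=\frac14\int_0^{\pi/2}\cos\theta\cosh\theta\xi\,d\theta=\frac{\cosh(\pi\xi/2)}{4(1+\xi^2)},
\]
and the integral shows that $H$ is increasing. By \eqref{numbers}, $|S_2|\le\sqrt{z_0^2+\pi^2}/M_0<0.87$.

\smallskip\noindent\emph{Step 4: the upper edge.} Let $t=b+3\pi i/2$ and $s=\sinh b$. Then
\[
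f_T=\ln s+\frac{3\pi i}2,\qquad f_\Psi=-\frac{\cosh^2b}2,\qquad f_h=1-\frac is,\qquad f_d=4(1-\alpha_+-i\alpha_-),
\]
where $\alpha_\pm=\frac12(\sqrt{1+s^{-2}}\pm1)^{1/2}$. For $s\ge1$ these formulas give $\re f\ge0$ and $|f|\le3$. For $s\le1$ they give $|\im f|\ge1\ge|f_\Psi|$, and hence $|f/M|\le2$. In both ranges,
\[
|M|\ge\tfrac12\cosh^2b,\qquad|f/M|\le6/\cosh^2b.
\]
It follows that $|R|\le(2|\ln s|+3\pi+6)/\cosh^2b$. Moreover,
\[
\int_0^\infty\frac{|\ln s|}{\cosh^2b}\,db=\int_0^\infty\frac{|\ln s|\,ds}{(1+s^2)^{3/2}}\le\int_0^1|\ln s|\,ds+\int_1^\infty\frac{\ln s}{s^3}\,ds=\frac54.
\]
So $\int_0^\infty|R|\,db\le3\pi+8.5<6\pi$, and $|S_3|\le3e^{-\pi\xi/2}$.

\smallskip\noindent\emph{Step 5: the remaining ranges.} If $3\pi/4\le b_0\xi\le5\pi/4$, then $S_2\ge0$, because $-\cos b_0\xi\ge|\sin b_0\xi|$ and $z_0<\pi$. Also $\xi>\pi/2$, so $S_1\ge H(\pi/2)>0.4$ and $|S_3|<0.26$.

If $b_0\xi\ge5\pi/4$, then $\xi>2.6$. So $S_1\ge H(2.6)>0.95$, while $|S_2|<0.87$ and $|S_3|<0.06$.

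In both ranges $\widehat R(\xi)>0$.
\end{proof}

\begin{proposition}\label{p7}
$E_9\lhd E_{10}\lhd E_{11}$.
\end{proposition}

\begin{proof}
Propositions \ref{p2}, \ref{p3} and \ref{p6} give $E_3\preceq E_9$ and $E_7\preceq E_{10}$. Apply Lemma \ref{three} to
\[
E_9=\tfrac1{12}E_3+\tfrac{11}{12}E_{10},\qquad E_{10}=\tfrac3{11}E_7+\tfrac8{11}E_{11}.\qedhere
\]
\end{proof}

\begin{proposition}\label{p8}
For $(j,k)\in\mathcal N$, the quotient $e_j/e_k$ is not positive definite.
\end{proposition}

\begin{proof}
The segment $t=i\theta$, $|\theta|<\pi/2$, corresponds to $c=\cos\theta\in(0,1]$. Since $e_8$ and $e_9$ have no zero in $(0,1)$, the quotients are analytic along it. As $c\downarrow0$,
\[
e_j=O(c^{-1})\quad(3\le j\le6),\qquad e_7=O(c^{-1/2}),\qquad e_8\sim\frac1{8c^2},\qquad e_9\sim\frac1{3c}.
\]
So for $(j,k)\ne(2,8)$ the quotient tends to $0$ as $\theta\uparrow\pi/2$. By Lemma \ref{analytic}, it is not positive definite.

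The remaining quotient is
\[
\frac{e_2}{e_8}=\frac{16}5\cdot\frac{1+7c^2-4\sqrt2\,c^{3/2}\sqrt{1+c}}{(1-c^2)^2}.
\]
It is even in $\theta$ and equals $1$ at $\theta=0$. As $\theta\uparrow\pi/2$, it tends to $16/5$ and its derivative in $\theta$ tends to $0$. An even convex function whose derivative tends to $0$ at the right endpoint is constant. So this quotient is not convex in $\theta$, and Lemma \ref{analytic} applies again.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
The relations displayed in (i) follow from Propositions \ref{p1}--\ref{p3} and \ref{p5}--\ref{p7}, together with Lemma \ref{norm}, which also shows that the factor $1$ cannot be reduced. By transitivity they give every pair $j<k$ outside $\mathcal N$. Proposition \ref{p8} and Lemma \ref{norm}(i) show that the pairs in $\mathcal N$ fail for the operator norm.

We have proved $E_k\lhd E_{k+1}$ for $k\ne5,7$. The limits $\gamma_k=\lim_{c\to\infty}e_{k+1}/e_k$ are $l_{k+1}/l_k$ for $k\le4$, and $\frac43,\frac43,\frac{12}{11},\frac{11}8$ for $k=6,8,9,10$. Lemma \ref{norm}(ii) gives $C_k=2\gamma_k-1$. For $k=5,7$ the quotient $e_{k+1}/e_k$ is unbounded. This proves (iv).

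For $j\le7$ we now have
\[
E_j\preceq E_{10}\preceq\tfrac{13}{11}E_9\preceq\tfrac{65}{33}E_8,
\]
which completes (ii). Finally, (iii) follows from Proposition \ref{p4} and the inequality $\frac12\ln^2c<\frac12\sinh^2(\ln c)=e_8$ for $c>1$.
\end{proof}

The inequalities for $D_{Jd}$ in \cite[Proposition 4.9 and Remark 5.2]{tan} also extend to all unitarily invariant norms.

\begin{proposition}\label{p9}
$E_7\preceq12D_{Jd}$ and $E_6\preceq3D_{Jh}\preceq12D_{Jd}$.
\end{proposition}

\begin{proof}
Let $G=\frac32D_{TJ}=\frac14E_5+\frac34E_6$. By Proposition \ref{p3} and the triangle inequality, $G\preceq E_6\preceq E_7$. Apply Lemma \ref{three} in turn to
\[
E_7=\tfrac89G+\tfrac19(12D_{Jd}),\qquad E_6=\tfrac23G+\tfrac13(3D_{Jh}),\qquad3D_{Jh}=\tfrac34E_3+\tfrac14(12D_{Jd}).
\]
For the third identity, use $E_3\preceq E_6\preceq3D_{Jh}$.
\end{proof}

\section{Final Remarks}

\begin{remark}
For diagonal matrices and the trace norm, parts (i) and (iii) of Theorem \ref{main} give
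\[
E_1\le\dots\le E_7\le\Lambda\le E_8\le\dots\le E_{11}\qquad\text{on }\Gamma_n\times\Gamma_n.
\]
This is \eqref{chain} with its seventh link refined. With Proposition \ref{p9}, the second chain of Taneja \cite[Remark 5.1]{tan} extends with no exception:
\[
D_{h\Delta}\preceq\tfrac45D_{d\Delta}\preceq4D_{dh}\preceq\tfrac{12}7D_{dI}\preceq3D_{hI}\preceq D_{Th}\preceq\tfrac43D_{Td}\preceq12D_{Jd}.
\]
\end{remark}

\begin{remark}
For $j<k$ with $(j,k)\notin\mathcal N$, and any positive $x_1,\dots,x_n$, the matrix with entries $(e_j/e_k)(c(x_\alpha,x_\beta))$ is positive semidefinite. The inequality $E_j(P\|Q)\le E_k(P\|Q)$ is equivalent to the case $n=2$ of this statement.
\end{remark}

\begin{remark}
The counterexamples and best constants are unchanged if $A$ and $B$ are required to have trace one. Indeed, one can multiply both by the same small number, add a diagonal entry to each to make the traces one, and extend $X$ by zeros.
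\end{remark}

\begin{remark}
Since $e_1\le\dots\le e_{11}$ on $[1,\infty)$, all 55 comparisons hold for the Hilbert--Schmidt norm. For each of the seven pairs in $\mathcal N$, the least constant valid for all unitarily invariant norms lies in $(1,\frac{65}{33}]$. We have not determined these seven constants.
\end{remark}

\end{document}
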